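# Minimax and Statistical-Query Theory of the Fréchet-Hölder Operator Class under Power-Law Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural operator Transformers are nearly minimax optimal over the Fréchet-Hölder class when the input distribution is adversarial, but training inputs are usually Gaussian random fields. We determine the minimax risk for Gaussian inputs with covariance eigenvalues of order $j^{-2a}$, for every operator smoothness $\beta>0$ and output regularity $\gamma>0$. Up to powers of $\log\log n$, the risk is $(\log n)^{-\zeta}$, where $\zeta$ is explicit, has three phases, and always exceeds the distribution-free exponent. For $\gamma<a\beta$ we obtain the exact leading constant at every order $\beta$. A single Gaussian-kernel ridge estimator, tuned only from $n$ and the input spectrum, attains all these exponents and constants. The lower bounds allow noiseless, adaptively chosen evaluations. Finally, we exhibit a subclass of shallow networks on which noiseless least squares converges algebraically, while statistical-query algorithms with polynomial resources cannot improve on the logarithmic exponent $\zeta$ of the whole class.

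## 1 Introduction

Operator learning replaces an expensive solver by a surrogate fitted to input-output pairs. Anonymous (2026) showed that least-squares Transformers learn $\beta$-Fréchet-Hölder operators with squared error $(\log n)^{-2\alpha\beta}$, up to $\log\log n$ factors, when the inputs have Sobolev regularity $\alpha$. That paper also proves a lower bound with the same exponent. The regularity $\gamma$ of the outputs plays no role in either bound.

The lower bound uses an input law supported on a separated finite set that changes with $n$. In applications, including the elliptic experiment of that paper, the inputs often follow one fixed Gaussian law. Moreover, a logarithmic rate is a weak certificate: an estimator that discards all but $n^{0.01}$ observations can still attain it. The leading constant is what determines the sample size up to a factor $n^{o(1)}$. This leaves three questions.

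**Q1.** How do operator smoothness and output regularity determine the risk for Gaussian inputs?

**Q2.** What is the leading constant, and does a tractable estimator attain it?

**Q3.** Can gradient-based training converge faster if the target is known to be a small network?

We study these questions for Gaussian inputs with eigenvalues $\lambda_j\asymp j^{-2a}$, $a>1/2$. Such inputs have regularity $\alpha$ exactly when $\alpha<a-1/2$, so the distribution-free exponent is below $(2a-1)\beta$. Our contributions are the following.

1. **Three phases.** Up to powers of $\log\log n$, the minimax risk is $(\log n)^{-\zeta}$, where
$$\zeta=2a\beta+(\gamma-a\beta)_+\min\Big\{\frac1\gamma,\ \frac{2\beta}{2\gamma+\beta}\Big\}.\tag{1}$$
Output regularity therefore improves the exponent exactly when $\gamma>a\beta$ (Theorems 2 and 3).

2. **Exact constants at every order.** For $\gamma<a\beta$ and Hölder bound $B$, the minimax risk is $(c_\beta+o(1))B^2\ell_n^{2\beta}$. Here $c_\beta$ is explicit, and $\ell_n$ is the bandwidth at which the spectrum of the Gaussian kernel has entropy $\log n$ (Corollary 1).

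3. **One estimator.** Ridge regression with that kernel attains all these exponents and constants. It uses the input spectrum, but not $\beta$, $\gamma$, $B$ or the noise level.

4. **A computational barrier.** The class contains a family of shallow networks that least squares learns at an algebraic rate from noiseless data. On this family, statistical-query algorithms with polynomial resources are still limited to the exponent $\zeta$ (Theorem 4).

### 1.1 Related work

**Minimax theory of operator learning.** Logarithmic rates appear in Meister (2016) and Kovachki et al. (2024), and algebraic rates for holomorphic maps in Hoang et al. (2026). For power-law spectra, Adcock et al. (2025) give non-matching bounds that are the same for Lipschitz and smoother Hölder classes. Formula (1) shows that the true exponent grows with $\beta$.

The closest work is Liu (2026). For Lipschitz maps with $q$ outputs, it finds the order $(\log n)^{-2a-1}(q\wedge\log n)$ under Gaussian and other product laws and nonadaptive random designs. We use several ideas found there: Hermite weights that depend on $n$, a rank bound on the derivative, Gaussian mixing of features, and reflection of the unobserved component. Our main new tools are a sharp approximation inequality of arbitrary order (Lemma 2) and its transfer to the Gaussian kernel (Lemma 3).

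**Approximation under Gaussian measures.** Adcock et al. (2024, 2026) study Gaussian Sobolev operators, whose derivatives are measured in Hilbert-Schmidt norms. The Fréchet-Hölder class controls only operator norms. We exploit them through the Gaussian rotation of Maurey and Pisier (Pisier, 1986). Corollary 1 is an analogue of the theorem of Pinsker (1980). Batlle et al. (2024) show that kernels compete with neural operators on benchmarks.

**Hardness of training.** Kovachki et al. (2024) show that efficient network approximation implies efficient use of data. Oscillating ridge functions are known to be hard for statistical queries and gradient methods (Song et al., 2017; Shamir, 2018). We apply that mechanism to the random features of Rahimi & Recht (2007), and show that it reproduces the full nonparametric exponent in every phase.

## 2 Problem setup

Let $\mathcal X,\mathcal Y$ be real Hilbert spaces with orthonormal bases $(\phi_j)_{j\ge1}$ and $(\psi_i)_{i\ge1}$. We write $|\cdot|$ for Hilbert norms and for operator norms of multilinear maps, and $\|\cdot\|$ for the $L^2$ norm. Put $|y|_\gamma^2=\sum_i i^{2\gamma}\langle y,\psi_i\rangle^2$.

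**Definition 1 (Fréchet-Hölder class).** Let $\beta=s+r$ with an integer $s\ge0$ and $r\in(0,1]$. Fix $B,B_\gamma,\gamma>0$. The class $\mathcal H^\beta$ consists of the maps $\Psi:\mathcal X\to\mathcal Y$ whose Fréchet derivatives satisfy
$$\max_{0\le k\le s}\sup_x|\mathcal D^k\Psi(x)|\le B,\qquad |\mathcal D^s\Psi(x)-\mathcal D^s\Psi(x')|\le B|x-x'|^r.$$
The subclass $\mathcal H^{\beta,\gamma}$ also requires $\sup_x|\Psi(x)|_\gamma\le B_\gamma$.

Up to indexing of the basis, these are the classes of Anonymous (2026). The following assumption holds throughout.

**Assumption 1.** The input law $\nu$ is that of $x=\sum_j\sqrt{\lambda_j}z_j\phi_j$, where the $z_j$ are independent standard normal variables and $\lambda_j\asymp j^{-2a}$ for some $a>1/2$.

We observe $y_i=\Psi(x_i)+\varepsilon_i$ for $i\le n$. The $x_i$ are i.i.d. with law $\nu$. The errors are i.i.d., centered and independent of the inputs, with $\mathbb E|\varepsilon_i|^2\le\sigma^2$ for a fixed $\sigma\ge0$. The minimax risk is
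$$\mathcal R_n(\mathcal F)=\inf_{\hat\Psi}\sup\mathbb E\|\hat\Psi-\Psi\|^2,$$
where the supremum is over $\Psi\in\mathcal F$ and all such noise laws. All procedures are assumed measurable.

### 2.1 The estimator

For $\theta>0$, put $\eta=\sqrt{1+4\theta}$ and
$$h(\theta)=\tfrac{\eta+1}2\log\tfrac{\eta+1}2-\tfrac{\eta-1}2\log\tfrac{\eta-1}2,\qquad S(\ell)=\sum_{j\ge1}h(\lambda_j/\ell^2).$$
The quantity $S(\ell)$ is the entropy of the eigenvalues of $k_\ell(x,x')=e^{-|x-x'|^2/(2\ell^2)}$ on $L^2(\nu)$ (Lemma 1). Define
$$S(\ell_n)=\log n,\qquad \rho_n=e^{\sqrt{\log n}}.$$
Then $\ell_n\asymp(\log n)^{-a}$. Let $\mathbb H$ be the $\mathcal Y$-valued reproducing kernel Hilbert space of $k_{\ell_n}$. The estimator is
$$\hat\Psi_n=\arg\min_{g\in\mathbb H}\ \sum_{i\le n}|y_i-g(x_i)|^2+\rho_n\|g\|_{\mathbb H}^2.\tag{2}$$
It is computed by inverting one $n\times n$ matrix.

Finally, for a standard normal $Z$, let
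$$\Phi_s(t)=2\,\mathbb E[Z^{2s}(1-\cos tZ)],\qquad c_\beta=\inf_{t>0}\frac{t^{2r}}{\Phi_s(t)}.$$
For integer $\beta$, the bound $2(1-\cos y)\le y^2$ and the limit $t\to0$ give $c_\beta=1/(2\beta-1)!!$.

## 3 Approximation error analysis

The relevant approximation error is
$$\mathcal A_n(\Psi)=\inf_{g\in\mathbb H}\Big\{\|\Psi-g\|^2+\frac{\rho_n}n\|g\|_{\mathbb H}^2\Big\}.$$

**Theorem 1 (Main approximation result).** *Under Assumption 1, for all fixed $\beta,\gamma>0$, as $n\to\infty$,*
$$\sup_{\mathcal H^\beta}\mathcal A_n\le(c_\beta+o(1))B^2\ell_n^{2\beta},\qquad \sup_{\mathcal H^{\beta,\gamma}}\mathcal A_n\le C(\log n)^{-\zeta}\log\log n.$$

The proof is in Appendix B. We rotate the input towards an independent copy, with a different frequency in each coordinate. The resulting path preserves $\nu$. On the scale $\ell_n$ it is almost straight and has almost constant speed, so the Hölder condition applies along it with no asymptotic loss. This bounds the high-order Hermite coefficients of $\Psi$.

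The frequencies are chosen so that the corresponding Ornstein-Uhlenbeck generator agrees with the normalized logarithm of the kernel operator, up to a potential that concentrates at zero. The bound then passes to the kernel.

## 4 Generalization error analysis

### 4.1 Upper and lower bounds

**Theorem 2 (Upper bound).** *Under Assumption 1, for all fixed $\beta,\gamma>0$ and $\sigma\ge0$, the estimator (2) satisfies, as $n\to\infty$,*
$$\sup_{\mathcal H^\beta}\mathbb E\|\hat\Psi_n-\Psi\|^2\le(c_\beta+o(1))B^2\ell_n^{2\beta},$$
$$\sup_{\mathcal H^{\beta,\gamma}}\mathbb E\|\hat\Psi_n-\Psi\|^2\le C(\log n)^{-\zeta}\log\log n.$$

**Theorem 3 (Minimax lower bound).** *Under Assumption 1, let $\hat\Psi$ be any randomized procedure that uses $n$ noiseless evaluations of $\Psi$ at adaptively chosen inputs. For all $\beta,\gamma>0$ and large $n$,*
$$\sup_{\mathcal H^{\beta,\gamma}}\mathbb E\|\hat\Psi-\Psi\|^2\ge c(\log n)^{-\zeta}(\log\log n)^{-\beta}.$$
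*If $\gamma<a\beta$, the right side can be replaced by $(c_\beta-o(1))B^2\ell_n^{2\beta}$.*

Both proofs are in Appendix C. A procedure as in Theorem 3 can simulate the sampling model of Section 2, which gives the following.

**Corollary 1.** *Under Assumption 1, $\mathcal R_n(\mathcal H^{\beta,\gamma})=(\log n)^{-\zeta+o(1)}$ for all $\beta,\gamma>0$. If $\gamma<a\beta$, then*
$$\mathcal R_n(\mathcal H^{\beta,\gamma})\sim\mathcal R_n(\mathcal H^\beta)\sim c_\beta B^2\ell_n^{2\beta}.$$

For $\gamma<a\beta$, no architecture and no active choice of inputs can therefore improve the worst-case risk of (2) by more than a factor $1+o(1)$.

**Example (Brownian inputs).** For Brownian motion in $L^2[0,1]$, we have $\lambda_j\sim(\pi j)^{-2}$. Integrating by parts and substituting $u^{-2}=q/(1-q)^2$ gives
$$\int_0^\infty h(u^{-2})\,du=\int_0^1\frac{\log(1/q)}{\sqrt q\,(1-q)}\,dq=\frac{\pi^2}2.$$
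Hence $S(\ell)\sim\pi/(2\ell)$ as $\ell\to0$, and
$$\mathcal R_n(\mathcal H^\beta)\sim c_\beta B^2\Big(\frac{\pi}{2\log n}\Big)^{2\beta}.$$

### 4.2 Setting of statistical queries

A statistical-query algorithm (Kearns, 1998) with *budget* $n$ adaptively submits at most $n$ functions $\varphi:\mathcal X\times\mathcal Y\to[-1,1]$. For each one it receives an arbitrary number within $1/n$ of $\mathbb E_\nu\varphi(x,\Psi(x))$.

This covers gradient descent on the population loss of any architecture, provided that per-example gradient coordinates lie in $[-1,1]$, each averaged coordinate may be perturbed by $1/n$, and the number of parameters times the number of steps is at most $n$.

**Theorem 4 (Statistical-query barrier).** *Under Assumption 1, for all $\beta,\gamma>0$ there is a class $\mathcal N\subset\mathcal H^{\beta,\gamma}$, independent of $n$, with the following properties. Its members are networks with one hidden trigonometric layer, an input cutoff and a saturating output map.*

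*(i) From $n$ noiseless i.i.d. samples, least squares over $\mathcal N$ has risk at most $Cn^{-c}$ on $\mathcal N$, for some $c>0$.*

*(ii) For large $n$ and every statistical-query algorithm with budget $n$, there are a target in $\mathcal N$ and valid answers for which the risk is at least $c(\log n)^{-\zeta}(\log\log n)^{-\beta}$.*

The proof is in Appendix D. Replacing $n$ by a power of $n$ changes only the constant in (ii). Restricting the target to $\mathcal N$ thus removes the statistical curse, but these algorithms obtain no better exponent than (2) achieves on the whole class.

## 5 Conclusions

For power-law Gaussian inputs, the minimax exponent of the Fréchet-Hölder class has three phases. For $\gamma<a\beta$, the risk is given to first order by the entropy of the Gaussian kernel. The same exponent limits statistical-query algorithms on a subclass that is statistically easy.

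The results are asymptotic. For $\gamma\ge a\beta$, a power of $\log\log n$ separates the bounds. We have not shown that least-squares Transformers attain the exact constant, and Theorem 4 does not cover algorithms outside the statistical-query model.

## References

B. Adcock, M. Griebel, G. Maier. The sample complexity of learning Lipschitz operators with respect to Gaussian measures. arXiv:2410.23440, 2024.

B. Adcock, M. Griebel, G. Maier. Near-optimal learning of Gaussian Sobolev operators. arXiv:2607.11921, 2026.

B. Adcock, G. Maier, R. Parhi. Towards sharp minimax risk bounds for operator learning. arXiv:2512.17805, 2025.

Anonymous. Approximation and generalization theory of neural operator Transformers for Fréchet-Hölder operator class. Submitted to ICLR 2027, 2026.

S. Banach. Über homogene Polynome in $(L^2)$. *Studia Math.* 7, 1938.

P. Batlle, M. Darcy, B. Hosseini, H. Owhadi. Kernel methods are competitive for operator learning. *J. Comput. Phys.* 496, 2024.

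Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.* 50, 1985.

L. D. Hoang, S. Wang, J. Zech. Minimax operator learning for holomorphic maps between Hilbert spaces. arXiv:2610.07295, 2026.

M. Kearns. Efficient noise-tolerant learning from statistical queries. *J. ACM* 45, 1998.

N. Kovachki, S. Lanthaler, H. Mhaskar. Data complexity estimates for operator learning. arXiv:2405.15992, 2024.

Y. Liu. Sharp minimax rates for learning Lipschitz operators under product measures. arXiv:2612.00555, 2026.

A. Meister. Optimal classification and nonparametric regression for functional data. *Bernoulli* 22, 2016.

M. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.* 16, 1980.

G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206, 1986.

A. Rahimi, B. Recht. Random features for large-scale kernel machines. *NeurIPS*, 2007.

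C. Rasmussen, C. Williams. *Gaussian Processes for Machine Learning*. MIT Press, 2006.

O. Shamir. Distribution-specific hardness of learning neural networks. *JMLR* 19, 2018.

L. Song, S. Vempala, J. Wilmes, B. Xie. On the complexity of learning neural networks. *NeurIPS*, 2017.

T. Zhang. Leave-one-out bounds for kernel methods. *Neural Comput.* 15, 2003.

## A Supporting definitions and the kernel spectrum

Write $d=\log n$ and take $n$ large. Constants $c,C>0$ may depend on the spectrum, the class parameters and numbers declared fixed. They do not depend on $n$ or the target, and all $o(1)$ terms are uniform in the target.

With $q=(\eta-1)/(\eta+1)$, we have $h'(\theta)=\eta^{-1}\log(1/q)$. Hence
$$h'(\theta)\asymp1/\theta\quad(\theta\ge1),\qquad h'(\theta)\asymp\log(2/\theta)\quad(\theta\le1).\tag{3}$$
Integrating and summing gives $S(\ell)\asymp\ell^{-1/a}$ for small $\ell$, so $\ell_n\asymp d^{-a}$.

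For a bandwidth $\ell$ and an integer $K$, let $x_{\le K}$ be the first $K$ coordinates of $x$ and put
$$\theta_j=\frac{\lambda_j}{\ell^2},\quad S_K=\sum_{j\le K}h(\theta_j),\quad W=\sum_{j\le K}\theta_jh'(\theta_j),\quad \omega_j^2=\frac{h'(\theta_j)}W,\quad v_j=\omega_j^2\theta_j.$$
With $N_j=-\partial_{z_j}^2+z_j\partial_{z_j}$, define
$$L=\sum_{j\le K}\omega_j^2N_j,\qquad V=\sum_{j\le K}v_j(z_j^2-1).$$
The Hermite polynomial with multi-index $\mathbf k$ is an eigenfunction of $L$. We call its eigenvalue $\Lambda_{\mathbf k}=\sum_jk_j\omega_j^2$ its *level*. Let $\Pi_u=\mathbf 1(L>u)$. All these operators act coordinatewise on Hilbert-valued functions.

**Lemma 1.** *The integral operator $T$ of $k_\ell$ under the law of $x_{\le K}$ has eigenvalues $\mu_{\mathbf k}=\prod_j(1-q_j)q_j^{k_j}$, where $q_j=q(\theta_j)$. They form a probability distribution with entropy $S_K$, and*
$$-\log T=S_K+W(L+V-1).$$

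*Proof.* In one coordinate, the eigenvalues are $(1-q)q^k$ and the eigenfunctions are $e^{-(\eta-1)z^2/4}\mathrm{He}_k(\sqrt\eta z)$ (Rasmussen & Williams, 2006, §4.3.1). This geometric distribution has mean $\bar k=(\eta-1)/2$ and entropy $h(\theta)$.

By Hermite's equation, $N+\theta z^2$ acts on the $k$-th eigenfunction by $\eta k+\bar k=\eta(k-\bar k)+2\theta$. Therefore, in one coordinate,
$$-\log T=h(\theta)+(k-\bar k)\log(1/q)=h(\theta)+h'(\theta)(N+\theta z^2-2\theta).$$
Sum over the coordinates. ∎

## B Approximation error analysis

Here $\ell=\ell_n$ and $K=\lceil d^b\rceil$, where $b>1$ is fixed in Appendix B.3. Since $\theta_j\asymp(d/j)^{2a}$, (3) gives
$$W\asymp d,\qquad \sum_jv_j=1,\qquad v_j\le\frac Cd,\qquad d^{-C}\le\omega_j^2\le\delta^2:=\frac{C\log d}d.\tag{4}$$
Thus $V\to0$ in every $L^p$ with $p<\infty$. Bernstein's inequality gives $\mathbb P(|V|>\epsilon)\le2e^{-cd}$ for fixed $\epsilon>0$.

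By the three-term recurrence, multiplication by $z_j$ shifts levels by $\pm\omega_j^2$, with coefficients at most $\sqrt{k_j+1}$. Hence, uniformly for $0\le k\le\log^3d$,
$$\|(1+L)^k(z_jf)\|\le d^C\|(1+L)^{k+1/2}f\|.\tag{5}$$

### B.1 A sharp approximation inequality of every order

**Lemma 2.** *Fix $u>0$. Every map $\Psi$ from $\mathbb R^K$ to a separable Hilbert space that obeys the bounds defining $\mathcal H^\beta$ satisfies*
$$\|\Pi_u\Psi\|^2\le(c_\beta u^{-\beta}+o(1))B^2\ell^{2\beta}.$$

*Proof.* Put $F(y)=\Psi(\ell y)/(B\ell^\beta)$, where $y_j=\sqrt{\theta_j}z_j$. Then $\mathcal D^sF$ has $r$-Hölder constant at most $1$, and the derivatives of orders $0,\dots,s$ are bounded by $d^C$.

Let $z'$ be an independent copy of $z$. Define the stationary path
$$(X_t)_j=\sqrt{\theta_j}\,(z_j\cos\omega_jt+z_j'\sin\omega_jt).$$
Fix $t>0$, and for a map $f$ write
$$\Delta f=\partial_\tau^sf(X_\tau)\big|_{\tau=t}-\partial_\tau^sf(X_\tau)\big|_{\tau=0}.$$
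Let $\bar\Pi$ project functions of $(z,z')$ onto total level greater than $u$. We bound $\|\bar\Pi\Delta F\|$ from both sides.

*Step 1: lower bound.* The projection $\bar\Pi$ commutes with rotations of each pair $(z_j,z_j')$, so $\bar\Pi[F(X_\tau)]=(\Pi_uF)(X_\tau)$. This is a stationary $C^s$ curve in $L^2$. Let $F_{\mathbf k}$ be the normalized Hermite coefficients of $F$. By Mehler's formula, the covariance of the curve at lag $\tau$ is
$$\sum_{\Lambda_{\mathbf k}>u}|F_{\mathbf k}|^2\prod_j\cos(\omega_j\tau)^{k_j}.$$
The product is the characteristic function of $Z_{\mathbf k}$, a sum of independent symmetric signs of which $k_j$ have size $\omega_j$. Consequently
$$\|\bar\Pi\Delta F\|^2=\sum_{\Lambda_{\mathbf k}>u}|F_{\mathbf k}|^2\,I_{\mathbf k},\qquad I_{\mathbf k}=2\,\mathbb E[Z_{\mathbf k}^{2s}(1-\cos tZ_{\mathbf k})].$$

We claim that
$$\liminf_{n\to\infty}\ \inf_{\Lambda_{\mathbf k}>u}I_{\mathbf k}\ge u^s\Phi_s(t\sqrt u).\tag{6}$$
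First, $y\mapsto y^{2s}\Phi_s(y)$ is increasing. Indeed, differentiating the density of $yZ$ and using $(Z^2-1)(Z^{2s}-1)\ge0$ gives
$$\begin{aligned}y\,(y^{2s}\Phi_s(y))'&=2y^{2s}\,\mathbb E[(Z^2-1)Z^{2s}(1-\cos yZ)]\\&\ge2y^{2s}\,\mathbb E[(Z^2-1)(1-\cos yZ)]=2y^{2s+2}e^{-y^2/2}.\end{aligned}$$

Now take any sequence of indices along which $\Lambda_{\mathbf k}\to\Lambda\in[u,\infty]$. Since $\delta\to0$, the central limit theorem gives $Z_{\mathbf k}/\sqrt{\Lambda_{\mathbf k}}\Rightarrow Z$.

If $\Lambda<\infty$, Fatou's lemma and monotonicity give $\liminf I_{\mathbf k}\ge\Lambda^s\Phi_s(t\sqrt\Lambda)\ge u^s\Phi_s(t\sqrt u)$.

If $\Lambda=\infty$, then $|Z_{\mathbf k}|\to\infty$ in probability, and $\mathbb E\cos tZ_{\mathbf k}\le e^{-t^2\Lambda_{\mathbf k}/2}\to0$. So $\liminf I_{\mathbf k}\ge2R^{2s}$ for every $R>0$. This also suffices when $s=0$, since $\Phi_0\le2$. Thus (6) holds.

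*Step 2: subtract a Taylor polynomial at a nearby point.* Put $\tau_0=\log^2d$. Obtain $Y$ from $X_0$ by running the diffusion with semigroup $e^{-\tau L}$ for time $\tau_0$, with fresh noise. Then
$$\mathbb E|Y-X_0|^2=2\sum_j\theta_j(1-e^{-\tau_0\omega_j^2})\le2\tau_0.$$
Let $J_Y$ be the Taylor polynomial of $F$ of degree $s$ at $Y$, and let $R_Y=F-J_Y$. Then
$$\Delta F=\mathbb E[\Delta R_Y\mid z,z']+\mathbb E[\Delta J_Y\mid z,z'].$$

*Step 3: the remainder.* Taylor's theorem gives $|\mathcal D^kR_Y(y)|\le|y-Y|^{\beta-k}$ for $k\le s$. At $y=X_0$ and $y=X_t$, the right side is $O(\tau_0^{\beta/2})$ in every fixed $L^p$.

The velocity $\dot X_\tau$ has independent coordinates with variances $v_j$, so $|\dot X_\tau|\to1$ in every fixed $L^p$. Each higher derivative of the path is $O(\delta)$ in these norms, and so is $\dot X_t-\dot X_0$.

Expand $\Delta R_Y$ by the chain rule. Terms containing a higher derivative of the path are $O(\delta\tau_0^{\beta/2})=o(1)$ in $L^2$. Replacing $\dot X_t$ by $\dot X_0$ has the same cost. Since $\mathcal D^sJ_Y$ is constant,
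$$\Delta R_Y=\big(\mathcal D^sF(X_t)-\mathcal D^sF(X_0)\big)[\dot X_0,\dots,\dot X_0]+o(1)\quad\text{in }L^2.$$
The main term has norm at most $|X_t-X_0|^r|\dot X_0|^s$. Hence $\|\Delta R_Y\|\le t^r+o(1)$.

*Step 4: the polynomial.* Write $J_Y(y)=\sum_{|\mathbf m|\le s}c_{\mathbf m}(Y)y^{\mathbf m}$. There are at most $d^C$ terms, and $\|c_{\mathbf m}\|\le d^C$. Moreover,
$$\mathbb E[\Delta J_Y\mid z,z']=\sum_{\mathbf m}(e^{-\tau_0L}c_{\mathbf m})(X_0)\,\Delta(y^{\mathbf m}).$$
Each $\Delta(y^{\mathbf m})$ is a polynomial in $(z,z')$ of degree at most $s$, with absolute coefficient sum at most $d^C$. Multiplication by it raises levels by at most $s\delta^2<u/2$. By (5), in the variables $(z,z')$,
$$\big\|\bar\Pi\,\mathbb E[\Delta J_Y\mid z,z']\big\|\le d^C\sup_{\Lambda>u/2}(1+\Lambda)^se^{-\tau_0\Lambda}=o(1).$$

Steps 2–4 give $\|\bar\Pi\Delta F\|\le t^r+o(1)$. Together with (6),
$$\|\Pi_uF\|^2\le u^{-\beta}\frac{(t\sqrt u)^{2r}}{\Phi_s(t\sqrt u)}+o(1).$$
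Take the infimum over fixed $t$. ∎

### B.2 Transfer to the Gaussian kernel

The potential $V$ is only polynomially small, while $\Psi$ may have a low-level component of order one. The next lemma shows that this component nevertheless contributes negligibly to the high spectrum of $L+V$.

**Lemma 3.** *Fix $0<u<u'$. If $\sup|\Psi|\le B$ on $\mathbb R^K$, then*
$$\|\mathbf 1(L+V>u')\Psi\|\le\|\Pi_u\Psi\|+Ce^{-c\log^2d}.$$

*Proof.* Put $\epsilon=(u'-u)/4$, $M=\lceil\sqrt d\rceil$, $p=\lceil\log^2d\rceil$ and
$$\varphi(\Lambda)=\mathbb P\big(\mathrm{Bin}(M,e^{-\Lambda})\ge Me^{-u-\epsilon/2}\big).$$
Chernoff's bound gives $1-\varphi\le e^{-cM}$ on $[0,u]$, and $\varphi(\Lambda)\le e^{-cM\Lambda}$ for $\Lambda\ge u+\epsilon$. So $f_0=\varphi(L)\Psi$ satisfies
$$\|\Psi-f_0\|\le\|\Pi_u\Psi\|+Be^{-cM}.\tag{7}$$
For $j\le p$, let $f_j=(L+V)^jf_0$.

*Step 1: the potential.* Expanding $\varphi$ in powers of the Markov operator $e^{-L}$ shows that $f_0=e^{-L}\tilde f$ with $\sup|\tilde f|\le3^MB$. By Mehler's formula and $\omega_j^2\ge d^{-C}$, all $z$-derivatives of $f_0$ of order at most $2p$ are bounded by $d^{Cp}3^M$.

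The differential operator $(L+V)^j$ has order at most $2p$. Its coefficients are polynomials of degree at most $2p$, with total absolute coefficient sum at most $d^{Cp}$. Hence $f_j$ is well defined and $\|f_j\|_{L^4}\le d^{Cp}3^M\le e^{CM}$. It follows that
$$\|Vf_j\|\le\epsilon\|f_j\|+\|V\mathbf 1_{|V|>\epsilon}\|_{L^4}\|f_j\|_{L^4}\le\epsilon\|f_j\|+e^{-cd}.$$

*Step 2: the generator.* Each application of $L+V$ raises levels by at most $2\delta^2$, and $2p\delta^2\le\epsilon$. Thus $\Pi_{u+2\epsilon}f_j$ depends only on $\Pi_{u+\epsilon}f_0$. By (5),
$$\|L\Pi_{u+2\epsilon}f_j\|\le d^{Cp}\sup_{\Lambda>u+\epsilon}(1+\Lambda)^{p+1}\varphi(\Lambda)\le e^{-cM}.$$
So $\|Lf_j\|\le(u+2\epsilon)\|f_j\|+e^{-cM}$.

*Step 3: iteration.* The two steps give $\|f_{j+1}\|\le(u+3\epsilon)\|f_j\|+2e^{-cM}$. Therefore
$$\|\mathbf 1(L+V>u')f_0\|\le(u')^{-p}\|f_p\|\le B\Big(\frac{u+3\epsilon}{u+4\epsilon}\Big)^p+C^pe^{-cM}.$$
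Combine this with (7). ∎

### B.3 Proof of Theorem 1

*Step 1: reduction.* Fix $0<u<u'<1$. Put $\Psi_K(x)=\Psi(x_{\le K})$ and $g_K=\mathbf 1(L+V\le u')\Psi_K$. By Lemma 1, the squared kernel norm of $g_K$ is at most
$$B^2e^{S_K-(1-u')W}\le ne^{-cd}.$$
Since the kernel is a product, $g(x)=g_K(x_{\le K})e^{-|x_{>K}|^2/(2\ell^2)}$ has the same norm in $\mathbb H$. Also,
$$\|g-g_K\|^2\le B^2\ell^{-2}\,\mathbb E|x_{>K}|^2,\qquad \|\Psi-\Psi_K\|^2\le B^2(\mathbb E|x_{>K}|^2)^{\beta\wedge1}.$$
As $\mathbb E|x_{>K}|^2\le CK^{1-2a}$, a sufficiently large fixed $b$ gives
$$\mathcal A_n(\Psi)^{1/2}\le\|\Pi_u\Psi_K\|+Cd^{-a\beta-1}.\tag{8}$$
Apply Lemma 2 and let $u\uparrow1$ to obtain the first assertion.

*Step 2: output blocks.* For the second assertion we may assume $\gamma>a\beta$. Take $u=1/2$, and define
$$t_*^{2+\beta/\gamma}=\ell^2/d,\qquad E(t)=t^{2\beta-2-\beta/\gamma}\,\ell^2/d.$$
For $\gamma\ge a\beta$, substituting $\ell\asymp d^{-a}$ gives
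$$t_*\lesssim\ell,\qquad E(t_*)=t_*^{2\beta},\qquad \max\{E(t_*),E(\ell)\}\asymp d^{-\zeta}.\tag{9}$$

For dyadic $m$, let $\Psi^{(m)}$ consist of the output coordinates $m\le i<2m$ of $\Psi_K$, and put $t=m^{-\gamma/\beta}$. Then $\sup|\Psi^{(m)}|\le B_\gamma t^\beta$, and
$$\|\Pi_{1/2}\Psi_K\|^2=\sum_m\|\Pi_{1/2}\Psi^{(m)}\|^2.$$
Blocks with $t\le t_*$ contribute at most $Ct_*^{2\beta}$ in total. There are $O(\log d)$ other blocks, and we show that each contributes $O(d^{-\zeta})$.

We have $\langle f,Lf\rangle=\ell^2\sum_jv_j\|\partial_{x_j}f\|^2$, and differentiation lowers levels by at most $\delta^2$. So every scalar Lipschitz function satisfies
$$\|\Pi_{1/2}f\|^2\le C(\ell^2/d)\,\|\Pi_{1/4}\nabla f\|^2.\tag{10}$$

*Step 3: the case $\beta\ge1$.* Let $f$ be one coordinate of $\Psi^{(m)}$. We claim that
$$\|\Pi_{1/4}\nabla f\|\le C(t\wedge\ell)^{\beta-1}.$$
This is immediate for $\beta=1$. For $\beta>1$, the Taylor polynomial of $f$ along any unit direction is $O(t^\beta)$ on $[-t,t]$, so $|\nabla f|\le Ct^{\beta-1}$. Lemma 2, applied to $\nabla f$ with smoothness $\beta-1$, gives the other bound.

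By (10), the block contributes at most $Ct^{-\beta/\gamma}(\ell^2/d)(t\wedge\ell)^{2\beta-2}$. This equals $CE(t)$ for $t\le\ell$ and decreases for $t\ge\ell$. Since $E$ is a power function, (9) bounds it by $Cd^{-\zeta}$.

*Step 4: the case $\beta<1$.* On a maximal $\varrho$-separated subset of $\mathbb R^K$, the map $\Psi^{(m)}$ is $B\varrho^{\beta-1}$-Lipschitz. Its Kirszbraun extension has the same Lipschitz constant and is uniformly within $2B\varrho^\beta$ of $\Psi^{(m)}$. By (10), the block contributes at most
$$C\big(\varrho^{2\beta}+m(\ell^2/d)\varrho^{2\beta-2}\big).$$
Take $\varrho=t_*$. Since $m\ell^2/d\le t_*^2$, this is $O(t_*^{2\beta})$.

Sum over the blocks and use (8), noting that $\zeta<2a\beta+1$. ∎

## C Generalization error analysis

### C.1 Proof of Theorem 2

We use the leave-one-out argument of Zhang (2003). Write $\rho=\rho_n$. Let $\tilde\Psi$ be the ridge fit to $n+1$ observations with the same kernel and penalty, and let $\mathbf K$ be their kernel matrix.

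The $i$-th leave-one-out residual equals $y_i-\tilde\Psi(x_i)$ divided by $\rho[(\mathbf K+\rho I)^{-1}]_{ii}$. This divisor is at least $\rho/(1+\rho)$, because $\mathbf K_{ii}=1$. Exchangeability and the minimizing property of $\tilde\Psi$ give, for every $g\in\mathbb H$,
$$\mathbb E\|\hat\Psi_n-\Psi\|^2+\mathbb E|\varepsilon|^2\le(1+\rho^{-1})^2\Big(\|\Psi-g\|^2+\mathbb E|\varepsilon|^2+\frac{\rho\|g\|_{\mathbb H}^2}{n+1}\Big).$$
So the risk is at most $(1+\rho^{-1})^2\mathcal A_n(\Psi)+3\sigma^2/\rho$. Apply Theorem 1. ∎

### C.2 Lemmas for the lower bound

**Lemma 4 (Regularity of Gaussian fields).** *Fix $C_0$ and let $K\le C_0d$. Let $\xi$ be a smooth centered Gaussian field on $\mathbb R^K$ with covariance $\mathbb E_w\cos\langle w,y-y'\rangle$, where $\sup_{|v|=1}\mathbb E_w\langle w,v\rangle^{2s+4}\le C_0$. For independent copies $\xi_i$, put*
$$G_0=m^{-1/2}(\xi_1,\dots,\xi_m),\qquad Q=\sqrt{d\log d/m}.$$
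*With probability $1-o(1)$, on the ball of radius $d^{C_0}$,*
$$\max_{k\le s+1}|\mathcal D^kG_0|\le C(1+Q).$$
*If $w\sim N(0,I)$, then on that ball $\mathcal D^sG_0$ also has $r$-Hölder constant at most $c_\beta^{-1/2}+CQ$, with probability $1-o(1)$.*

*Proof.* A symmetric multilinear map on a Hilbert space has the same norm as its restriction to the diagonal (Banach, 1938). Each quantity is therefore at most
$$m^{-1/2}\sup_p|(\Xi_1(p),\dots,\Xi_m(p))|,$$
where the $\Xi_i$ are independent copies of one of the processes
$$\mathcal D^k\xi(y)[v^k],\qquad t^{1-r}\int_0^1\mathcal D^{s+1}\xi(y+\tau te)[e,v^s]\,d\tau.$$
Here $|v|=|e|=1$, $|y|\le d^{C_0}$ and $0<t\le2d^{C_0}$. The second process is the Hölder difference quotient of $\mathcal D^s\xi$.

By the moment assumption, the maximal standard deviation $\varsigma$ of each process is bounded. Each is also Hölder continuous into $L^2$ in its $O(d)$ parameters, with constant $d^C$ and a fixed exponent. Its $\epsilon$-covering number is thus at most $(d^C/\epsilon)^{Cd}$. Dudley's bound gives $\mathbb E\sup|\Xi|\le C\sqrt{d\log d}$.

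The Chevet-Gordon inequality (Gordon, 1985) states that
$$\mathbb E\sup_p|(\Xi_i(p))_{i\le m}|\le\sqrt m\,\varsigma+\mathbb E\sup_p|\Xi(p)|.$$
By Gaussian concentration, each quantity is at most $\varsigma+CQ$ with probability $1-o(1)$.

It remains to bound $\varsigma$ for the difference quotient when $w\sim N(0,I)$. Let $P=\mathrm{He}_{2s}/\mathrm{He}_{2s}(0)$, so that
$$\Phi_s(t)=2\,\mathbb EZ^{2s}\,(1-P(t)e^{-t^2/2}).$$
With $t_1=t|\langle e,v\rangle|$, the variance of the quotient is
$$2t^{-2r}\,\mathbb EZ^{2s}\,(1-P(t_1)e^{-t^2/2}).$$
There is $t'\in(0,t]$ with $P(t')e^{-t'^2/2}\le P(t_1)e^{-t^2/2}$:

- If $P(t_1)\le0$, take $t'=t_1$.
- Otherwise, if $P$ has a zero in $(0,t]$, take that zero.
- Otherwise, $P(y)=\prod_i(1-y^2/y_i^2)$ is nonincreasing on $[0,t]$, where the $y_i$ are its positive zeros. Take $t'=t$.

The variance is therefore at most $t^{-2r}\Phi_s(t')\le1/c_\beta$. ∎

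For the rest of Appendix C, fix $\epsilon\in(0,1)$ and put $\ell=(1-\epsilon)\ell_n$ and $K=\lceil C_1d\rceil$.

**Lemma 5.** *If $C_1$ is a sufficiently large constant, the $n$ largest eigenvalues of $T$ have sum $o(1)$.*

*Proof.* By (3), shrinking the bandwidth increases each of the first $\lfloor d\rfloor$ terms of $S$ by at least a constant. The terms with $j>C_1d$ sum to an arbitrarily small multiple of $d$ when $C_1$ is large. So $S_K\ge(1+2c)d$.

Under the distribution $(\mu_{\mathbf k})$, the variable $-\log\mu_{\mathbf k}$ has mean $S_K$ and variance
$$\sum_{j\le K}\frac{q_j\log^2q_j}{(1-q_j)^2}\le K.$$
By Chebyshev's inequality, the eigenvalues above $e^{-(1+c)d}$ have sum $O(1/d)$. Any $n=e^d$ of the others have sum at most $e^{-cd}$. ∎

Take $G_0$ as in Lemma 4 with $w\sim N(0,I)$. Put $G(x)=G_0(x_{\le K}/\ell)$, with values in $\mathrm{span}(\psi_1,\dots,\psi_m)$.

Let $\chi(x)=\chi_0(|x_{\le K}|^2/d^2)$, where $\chi_0$ is a fixed smooth function with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. The derivatives of $\chi$ are bounded uniformly in $d$, and $\nu(\chi=1)\to1$.

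Our priors have the form
$$\Psi=A\,\Theta(\chi G/\kappa),\tag{11}$$
where $A,\kappa>0$ and $\Theta:\mathbb R^m\to\mathbb R^m$ is odd and $1$-Lipschitz.

**Lemma 6.** *If (11) belongs to $\mathcal F$ with probability $1-o(1)$, every procedure in Theorem 3 has worst-case risk over $\mathcal F$ at least $\mathbb E\|\Psi\|^2-o(A^2/\kappa^2)$.*

*Proof.* Condition on the internal randomness of the procedure, and reveal $G(x_i)$ at each query. Each query is determined by the earlier answers. By induction, $G$ is conditionally Gaussian given the transcript. Call its conditional mean $\bar G$. Each coordinate has conditional covariance $(k_\ell-k')/m$, where $k'$ has rank at most $n$ and $0\preceq k'\preceq k_\ell$.

The trace of $k'$ is at most the sum of the $n$ largest eigenvalues of $T$. By Lemma 5,
$$\mathbb E\|\bar G\|^2=\mathbb E\int k'(x,x)\,d\nu=o(1).$$

Let $\Psi'$ be built from $2\bar G-G$ in place of $G$. Given the transcript, $\Psi$ and $\Psi'$ are exchangeable. Let $\Omega$ be the event that both lie in $\mathcal F$. The worst-case risk is at least
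$$\tfrac12\,\mathbb E\,\mathbf 1_\Omega\big(\|\hat\Psi-\Psi\|^2+\|\hat\Psi-\Psi'\|^2\big)\ge\tfrac14\,\mathbb E\,\mathbf 1_\Omega\|\Psi-\Psi'\|^2.$$
Since $\mathbb E\|\Psi\|^4\le C(A/\kappa)^4$, removing the indicator changes the right side by $o(A^2/\kappa^2)$.

Finally, $\|\Psi+\Psi'\|\le2A\|\bar G\|/\kappa$, because $\Theta$ is odd and $1$-Lipschitz. The parallelogram law gives
$$\tfrac14\mathbb E\|\Psi-\Psi'\|^2\ge\mathbb E\|\Psi\|^2-(A/\kappa)^2\,\mathbb E\|\bar G\|^2.\qquad∎$$

### C.3 Proof of Theorem 3

*Case 1: $\gamma<a\beta$.* In (11), take $\Theta$ to be the identity, and
$$\kappa=1,\qquad m=\lceil d\log^2d\rceil,\qquad A=(1-\epsilon)B\sqrt{c_\beta}\,\ell^\beta.$$
Then $Q\to0$. Work on the event of Lemma 4, in the variable $y=x_{\le K}/\ell$. In this variable, the derivatives of $\chi$ of positive order are $o(1)$.

By Leibniz's rule, $\mathcal D^s(\chi G_0)-\chi\mathcal D^sG_0$ and its derivative are uniformly $o(1)$. For $y$ in the support of $\chi$ and any $y'$,
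$$|(\chi\mathcal D^sG_0)(y)-(\chi\mathcal D^sG_0)(y')|\le\chi(y')|\mathcal D^sG_0(y)-\mathcal D^sG_0(y')|+C|\chi(y)-\chi(y')|.$$
So $\mathcal D^s(\chi G_0)$ has global $r$-Hölder constant at most $c_\beta^{-1/2}+o(1)$. Hence that of $\mathcal D^s\Psi$ is at most $B$.

For $k\le s$, we have $|\mathcal D^k\Psi|\le C\ell^{\beta-k}\to0$. Also $|\Psi|_\gamma\le Cm^\gamma\ell^\beta\to0$, because $\gamma<a\beta$. Thus $\Psi\in\mathcal H^{\beta,\gamma}$ with probability $1-o(1)$.

Since $\mathbb E\|\Psi\|^2=(1-o(1))A^2$, Lemma 6 gives the lower bound
$$(1-o(1))(1-\epsilon)^{2+2\beta}c_\beta B^2\ell_n^{2\beta}.$$
Let $\epsilon\downarrow0$.

*Case 2: $\gamma\ge a\beta$.* Choose $t\in\{t_*,\ell\}$ with $E(t)\asymp d^{-\zeta}$, as in (9). Put
$$m=\lceil t^{-\beta/\gamma}\rceil,\quad \kappa=\frac t\ell\sqrt{\frac dm},\quad A=c_1\Big(\frac t{\sqrt{\log d}}\Big)^\beta,\quad \Theta(y)=\frac y{\sqrt{1+|y|^2}}.$$
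Since $t_*\lesssim t\lesssim\ell$, we have $\kappa^2\asymp(t/t_*)^{2+\beta/\gamma}\gtrsim1$ and $m\lesssim d$.

The map $\Theta$ is odd and $1$-Lipschitz. Its derivatives are bounded independently of $m$, since $\mathcal D^k\Theta(y)[v^k]$ is computed in the plane spanned by $y$ and $v$.

On the event of Lemma 4, for $1\le k\le s+1$,
$$|\mathcal D^k(\chi G/\kappa)|\le C\sqrt{\log d}\;(\ell/t)\,\ell^{-k}\le C\sqrt{\log d}\;t^{-k}.$$
The chain rule gives $|\mathcal D^k\Psi|\le CA(\sqrt{\log d}/t)^k$ for $0\le k\le s+1$. Interpolating between $k=s$ and $k=s+1$ shows that $\Psi\in\mathcal H^\beta$ if $c_1$ is small. Also $|\Psi|_\gamma\le Am^\gamma\le B_\gamma$.

For each $x$, the event $1/2\le|G(x)|\le2$ has probability at least $c$. As $\kappa\gtrsim1$,
$$\mathbb E\|\Psi\|^2\gtrsim A^2/\kappa^2\asymp E(t)(\log d)^{-\beta}\asymp d^{-\zeta}(\log d)^{-\beta}.\tag{12}$$
Apply Lemma 6. ∎

## D Proof of Theorem 4

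We may assume $\gamma\ge a\beta$, since lowering $\gamma$ below $a\beta$ enlarges the class and leaves $\zeta$ unchanged.

*Step 1: the networks.* For each large integer $d$, put $K=d$, $M=d^{2s+5}$ and $\ell=c_0d^{-a}$. Choose $c_0$ so small that, for the kernel on the first $K$ coordinates,
$$\iint k_\ell\,d\nu\,d\nu=\prod_{j\le d}(1+2\theta_j)^{-1/2}\le e^{-4d}.\tag{13}$$
Define $\Psi$ by (11), with the parameters of Case 2 above, but with
$$G(x)=\frac1{\sqrt{mM}}\sum_{l\le M}\big(g_l\cos p_l(x)+g_l'\sin p_l(x)\big),\qquad p_l(x)=\frac{\langle w_l,x_{\le K}\rangle}\ell+b_l.$$
Let $\mathcal N_d$ consist of the maps of this form that lie in $\mathcal H^{\beta,\gamma}$ and whose parameters $(g,g',w,b)$ have entries bounded by $d$. Put $\mathcal N=\bigcup_d\mathcal N_d$.

Draw $g_l,g_l'\sim N(0,I_m)$, $w_l\sim N(0,I_K)$ and $b_l$ uniformly from $[0,2\pi)$, all independently. The empirical moment tensor of order $2s+4$ of the $w_l$ has mean squared Hilbert-Schmidt error $O(K^{2s+4}/M)=o(1)$. So, with probability $1-o(1)$, their empirical distribution satisfies the moment condition of Lemma 4.

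Conditionally on $(w,b)$, the field $G$ is a rescaled Gaussian field of the type in that lemma. The estimates of Case 2 use only this fact and $\ell\asymp d^{-a}$. Hence $\Psi\in\mathcal N_d$ with probability $1-o(1)$, and (12) holds.

*Step 2: least squares.* Members of $\mathcal N_d$ are bounded by $Cd^{-a\beta}$. They have at most $d^C$ bounded parameters. Because of the cutoff $\chi$, they depend on these parameters with Lipschitz constant $d^C$ in the supremum norm.

For $d\ge C\epsilon^{-1/(a\beta)}$, the zero map approximates all of $\mathcal N_d$ within $\epsilon$. Discretizing the parameters of the other classes gives an $\epsilon$-net of $\mathcal N$ with log-cardinality at most $\epsilon^{-C}$, for small $\epsilon$.

By Hoeffding's inequality, the expected uniform deviation between empirical and population squared errors is $O(\epsilon+\sqrt{\epsilon^{-C}/n})$. Least squares has empirical error zero. Taking $\epsilon$ to be a small negative power of $n$ proves (i).

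*Step 3: one query.* Let $d=\lceil\log n\rceil$. Condition on $(g,g')$ and the internal randomness of the algorithm. Then $\Psi(x)$ is a fixed function of $x$ and the phases $p(x)=(p_l(x))_l$. A fixed query has a Fourier expansion in the phases,
$$\varphi(x,\Psi(x))=\sum_{\mathbf j\in\mathbb Z^M}\varphi_{\mathbf j}(x)e^{i\langle\mathbf j,p(x)\rangle},\qquad \sum_{\mathbf j}|\varphi_{\mathbf j}(x)|^2\le1,$$
with convergence in $L^2$ of $(x,b)$. The coefficients do not depend on $(w,b)$. Average first over $b$ and then over $w$:
$$\mathbb E_{w,b}\big|\mathbb E_\nu\varphi-\mathbb E_\nu\varphi_{\mathbf 0}\big|^2=\sum_{\mathbf j\ne\mathbf 0}\iint\varphi_{\mathbf j}(x)\overline{\varphi_{\mathbf j}(x')}\,k_\ell(x,x')^{|\mathbf j|^2}d\nu\,d\nu\le e^{-4d}.$$
The last step uses $0\le k_\ell^{|\mathbf j|^2}\le k_\ell$, the Cauchy-Schwarz inequality in $\mathbf j$, and (13). By Chebyshev's inequality, $\mathbb E_\nu\varphi_{\mathbf 0}$ is a valid answer except with probability $n^{-2}$.

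*Step 4: the whole algorithm.* Consider the run in which every query receives the answer $\mathbb E_\nu\varphi_{\mathbf 0}$. Its queries and its output $\hat\Psi_0$ do not depend on $(w,b)$. With probability at least $1-1/n$, all its answers are valid. Let the oracle return these answers when they are valid, and exact values otherwise.

Adding $\pi$ to every $b_l$, modulo $2\pi$, preserves the prior and $\hat\Psi_0$, and replaces $\Psi$ by $-\Psi$. Let $\Omega$ be the event that both targets lie in $\mathcal N_d$ and the answers of this run are valid for both. Then $\mathbb P(\Omega)\to1$, and the worst-case risk is at least
$$\tfrac12\,\mathbb E\,\mathbf 1_\Omega\big(\|\hat\Psi_0-\Psi\|^2+\|\hat\Psi_0+\Psi\|^2\big)\ge\mathbb E\,\mathbf 1_\Omega\|\Psi\|^2=\mathbb E\|\Psi\|^2-o(A^2/\kappa^2).$$
Now (12) proves (ii). ∎
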